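# Sharp Error Bounds for Coarse Quantization in Similarity Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much accuracy is lost when a nearest neighbor query is sent to a single cluster of a coarse quantizer. For $n$ samples from a $K$-subspace mixture model, Wu et al. bounded the excess squared distance by a quantity of order at least $\sqrt{K\log n}$. We refine their bound for every query. For a query drawn from the mixture, with the number of clusters and the confidence fixed, the true order for the same algorithm is $\sqrt{K/\log n}+\log n$, provided the clusters are large and balanced and $K\gtrsim\log n$. In high dimension the error therefore decreases as the database grows. Our upper and lower bounds also match in the number of clusters and the failure probability. We then give a quantile router that attains $\sqrt{K/\log n}$ for arbitrary bounded queries, even when the clusters have different residual distributions. No router that stores $n^{1-\Omega(1)}$ bits achieves a smaller order.

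## 1 Introduction

An inverted file index divides a database into clusters and answers a query by scanning only a few of them [2]. The rule that selects the clusters is called a *router*. The standard router selects the cluster with the nearest center. If $x_q^*$ is the nearest neighbor of $q$ and $\hat x_q$ is the best point of the selected cluster, the loss is

$$\Delta=\|q-\hat x_q\|^2-\|q-x_q^*\|^2\ge0 .$$

Wu et al. [1] studied $\Delta$ for a mixture whose residuals are independent across $K$ subspaces of $\mathbb R^d$. Let $r$ bound the coordinates of a residual, so that $\rho=r\sqrt{d/K}$ bounds its norm in each subspace. Let $b$ be the largest distance from $q$ to a data point. Their Theorem 1 states that, for correctly clustered data and an independent query, with probability at least $1-\delta$,

$$\Delta\le 4\sqrt2\,\rho b\sqrt{\log\frac{4n}\delta}+2\sqrt2\,\rho^2\sqrt{K\log\frac{2n}\delta}. \tag{1}$$

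### 1.1 Motivation of Comparing Minima

The proof of (1) compares every distance with its mean. The smallest of $n$ distances can lie about $\sqrt{\log n}$ standard deviations below the mean, so that comparison cannot be tightened.

However, $\Delta$ is a difference of two minima, and both are shifted downward. When the shifts cancel, only the fluctuation of a minimum remains, and this is about $1/\sqrt{\log n}$ standard deviations. We determine how completely the shifts cancel under the standard router, and we show that a router can estimate them from a small sample.

### 1.2 Related Works

**Inverted Files.** Bruch [3] surveys clustering-based search and notes the shortage of formal error analyses. Recent papers propose measures of searchability [4], fitted models of routing success [5], and a search procedure with per-query recall guarantees [6]. We know of no earlier improvement of (1), and of no lower bound in its model.

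**Routers.** Gottesbüren et al. [7] route with several representatives per cluster and give guarantees for a hashing-based router. Bruch, Krishnan and Nardini [8] proposed scoring a cluster by an estimated quantile of its similarities to the query, and we take this idea from them. Their implementation uses two moments and Chebyshev's inequality. We estimate the quantile from subspace marginals, which lets us prove an optimal bound on $\Delta$.

**Local Tail Bounds.** Devroye and Lugosi [9], developing an argument of Benjamini, Kalai and Schramm [10], showed that tail quantiles of well-behaved functions on discrete cubes are closely spaced. Keller and Klein [11, Theorem 1.12] proved such a bound for sums of bounded symmetric variables, using a log-concavity lemma that does not need symmetry. Our Lemma 1 is a variant of these results. We include a short proof by the entropy method [12].

**Hubness.** In high dimension, a few points can be the nearest neighbors of many queries [13]. One of our lower bounds exploits this effect.

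### 1.3 Contributions

We (a) refine (1) for the same algorithm and every query; (b) find the exact order of the error for queries from the mixture; and (c) construct a router that is optimal among routers with small summaries.

The table shows the results for $m$ equal clusters, with $\ell\asymp\log(m/\delta)$, $L\asymp\log(n/\delta)$ and $K\gtrsim L$. Section 3 gives the precise conditions.

| Router | Query | Excess $\Delta$ |
|---|---|---|
| nearest center, bound of [1] | any | $O(\rho b\sqrt L+\rho^2\sqrt{KL})$ |
| nearest center | from the mixture | $\Theta(\rho^2\ell\sqrt{K/L}+\rho^2L)$ |
| quantile | within $O(\rho)$ of all data in each subspace | $O(\rho^2\ell\sqrt{K/L})$ |
| any, with $n^{1-\Omega(1)}$ bits | from the mixture | $\Omega(\rho^2\ell\sqrt{K/L})$ |

We also show that (1) needs an additional term when the centers are sample means of small clusters.

## 2 Methodology

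We use the model of [1]. After a fixed rotation, $\mathbb R^d$ is an orthogonal sum of $K$ subspaces. Write $x^{(k)}$ for the $k$-th component of $x$, and put $\|x\|_*=\max_k\|x^{(k)}\|$.

A sample from component $j\in\{1,\dots,m\}$, where $m\ge2$, is $\mu_j+Y$. The residual $Y$ has mean zero, and its components $Y^{(k)}$ are independent and satisfy $\|Y^{(k)}\|\le\rho$. Its law is the same for all $j$, except in Theorem 2.

As in [1], the data are clustered correctly, meaning that cluster $j$ consists of the samples from component $j$. We condition on the labels, discard empty clusters, and write $N$ for the smallest cluster size. The query is independent of the data. For $0<\delta<1$, put

$$\ell=\log\frac{16n}{N\delta},\qquad L=\log\frac{16n}{\delta}=\ell+\log N,\qquad \Lambda=\min(L,K).$$

Then $\ell\ge3$, $me^{-\ell}\le\delta/16$ and $ne^{-L}=\delta/16$. The letters $c$ and $C$ denote positive absolute constants.

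### 2.1 Nearest-Center Routing

The router of [1] selects the cluster whose center is closest to $q$, with ties broken by index. The centers may be the true means $\mu_j$ or the sample means. We treat both cases.

### 2.2 Quantile Routing

This router uses the subspace decomposition but no other knowledge of the model. Fix $0<\gamma\le1$, and store the first $T=\lceil K^2e^{\gamma L}\rceil$ points of each cluster. A cluster with fewer than $T$ points is stored in full, and its score is its smallest squared distance to $q$. Any other cluster, with stored points $x_1,\dots,x_T$, is scored as follows.

1. For each $k$, form the list of the $T$ numbers $\|q^{(k)}-x_i^{(k)}\|^2$.
2. Let $\hat M$ be the largest range of these $K$ lists. If $\hat M>0$, round every entry down to a multiple of $\hat M/K$.
3. Consider the sum of $K$ independent uniform draws, one from each list. The score is the $1/(2N)$-quantile of this sum.

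The router selects the cluster with the lowest score. Each rounded list occupies $O(K)$ consecutive grid points, so direct convolution computes all scores in $O(m(Td+K^4))$ arithmetic operations. Recombining subspaces produces $T^K$ virtual points, which is why $T$ can be much smaller than $N$.

## 3 Analysis

We first locate the minimum distance within a cluster. We then analyze the two routers and prove lower bounds.

### 3.1 Fluctuation of a Minimum

Let $S$ be a function of $K$ independent variables that changes by at most $c_k$ when the $k$-th variable changes. Put $V=\sum_kc_k^2>0$ and $M=\max_kc_k$.

**Lemma 1.** *If $\Pr(S<t)\le e^{-a}$ with $a>0$, then for every $x\ge0$,*

$$\Pr(S\le t-M-x)\le4\Pr(S<t)\exp\Big(-\frac x2\sqrt{a/V}\Big).$$

**Lemma 2.** *There are numbers $\tau^-\le\tau^+$ such that*

$$\Pr(S<\tau^-)\le e^{-L},\qquad \Pr(S>\tau^+)\le e^{-\ell/N},\qquad \tau^+-\tau^-\le M+7\ell\sqrt{V/L}.$$

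*Hence the minimum of $n'\ge N$ independent copies of $S$ lies in $[\tau^-,\tau^+]$ except with probability $n'e^{-L}+e^{-\ell}$.*

Both lemmas are proved in Appendix A.

### 3.2 Coarse Quantization

Given $q$, choose any reference component $o$ independently of the residuals of the data. Define

$$u=q-\mu_o,\qquad v_j=\mu_j-\mu_o,\qquad \eta=\max_{j:\,v_j\ne0}\frac{\langle u,v_j\rangle_+}{\|v_j\|},$$

with $\eta=0$ if all $v_j$ vanish. Thus $\eta\le\|u\|$ measures how far the query is displaced toward another mean.

**Theorem 1.** *For every query, with probability at least $1-\delta$, nearest-center routing satisfies $\Delta\le CB$, where*

$$B=\rho\big(\|u\|+\rho\sqrt K\big)\frac{\ell}{\sqrt L}+\rho\|u\|_*+\rho\eta\sqrt\Lambda+\rho^2\Lambda+\frac{\rho^2K}N. \tag{2}$$

*On the same event, the clusters containing $\hat x_q$ and $x_q^*$ both satisfy $\|v_j\|\le2\eta+C\sqrt B$. If the centers are the true means, the last term of (2) can be omitted.*

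The proof is in Appendix B. To compare (2) with (1), note that $\|u\|\le b+\rho\sqrt K$, $\ell\le L$ and $\Lambda\le\sqrt{KL}$. So the first four terms of (2) never exceed a constant multiple of (1). The fifth term cannot be avoided with sample means (Section 4).

A query from the mixture has a residual that is almost orthogonal to every $v_j$, so its $\eta$ is small.

**Corollary 1.** *Let $q=\mu_o+Y_0$, where $Y_0$ is a fresh residual. With probability at least $1-\delta$, nearest-center routing satisfies $\Delta\le CB_0$, where*

$$B_0=\rho^2\Big(\ell\sqrt{K/L}+\Lambda+K/N\Big), \tag{3}$$

*and $K/N$ is omitted for true means. The bound remains valid when $n$ and $N$ are recomputed using only the clusters with $\|v_j\|\le C\sqrt{B_0}$. If $o$ is the only such cluster, then $\Delta=0$ with the same probability.*

For example, take equal clusters, fixed $m$ and $\delta$, and $\log^3n\le K\le N$. Then (3) has order $\rho^2\sqrt{K/\log n}$, which is smaller than (1) by a factor of order at least $\log n$. In addition, distant clusters no longer enter through $b$.

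### 3.3 Quantile Routing

Let $b_*=\max_x\|q-x\|_*$, with the maximum taken over the database.

**Theorem 2.** *Allow each component to have its own residual law. For every query, with probability at least $1-\delta$, quantile routing satisfies*

$$\Delta\le C\Big(\rho\big(b+\rho\sqrt K\big)\frac{\ell}{\sqrt L}+\frac{\rho(b_*+\rho)}\gamma\Big).$$

*The maxima defining $b$ and $b_*$ may be restricted to the two points $\hat x_q$ and $x_q^*$.*

The proof is in Appendix C. If $b_*=O(\rho)$, $K\ge L$ and $\gamma$ is fixed, the bound is $O(\rho^2\ell\sqrt{K/L})$.

### 3.4 Lower Bounds

An *$s$-bit router* computes a string of $s$ bits from the clustered database and then selects a cluster as a function of this string and the query. It may know the model and use independent randomness, and its running time is unrestricted.

**Theorem 3.** *There are $c,C>0$ with the following properties. Consider $m\ge2$ clusters of equal size, with $1/n\le\delta\le c$ and $K\ge CL$. Draw the query from the mixture with equal weights.*

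*(a) There is a model with $b_*\le2\rho$ in which every $s$-bit router with $s+2\le cn$ has, with probability greater than $\delta$,*

$$\Delta\ge c\rho^2\sqrt{K/L}\,\min\Big(\ell,\ \log\frac n{s+2}\Big).$$

*(b) There is a model in which nearest-center routing with true means has, with probability greater than $\delta$,*

$$\Delta\ge c\rho^2\big(\ell\sqrt{K/L}+L\big).$$

*The same holds with sample means if $N\ge\max(m,K^2)$.*

The proof is in Appendix D. Part (b) matches Corollary 1 simultaneously in $n,m,K,\rho$ and $\delta$.

In part (a) we have $\ell\le\log(16n^2)$. So for fixed $\gamma$ and large $n$, every router with at most $n^{1-\gamma}$ bits incurs $\Omega(\rho^2\ell\sqrt{K/L})$. In that model the quantile router stores at most $mTK$ bits. It is therefore optimal up to a constant factor whenever $mTK\le n^{1-\gamma}$.

## 4 Examples

Theorem 3 shows that the first and fourth terms of (2) are needed. The following examples show the same for the other three.

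Here and in Appendix D we scale to $\rho=1$ and use only the diagonal direction of each subspace. Points are then vectors in $\mathbb R^K$, and the coordinate bound $r=\rho\sqrt{K/d}$ holds. Each example has two clusters. The first two use true means and clusters of size $N$.

**Displaced Queries.** Let $K'=\lfloor\frac12\log_2N\rfloor\le K/2$. Let $Y$ consist of uniform signs in the first $K'$ coordinates and zeros elsewhere. Let $e_2$ and $e_1$ be the normalized indicator vectors of the first $K'$ and the next $K'$ coordinates, respectively. Take $q=0$, $\mu_1=\sqrt K\,e_1$ and $\mu_2=\sqrt{K+1}\,e_2$.

The router selects cluster 1, all of whose points have squared distance $K+K'$. With probability at least $1-e^{-\sqrt N}$, cluster 2 contains the residual with all signs negative, and then $\Delta\ge2\sqrt{KK'}-1$. For $K\gg\log N$, only the term $\rho\eta\sqrt\Lambda$ of (2) is this large. On the same instance, with $\gamma$ and $\delta$ fixed, Theorem 2 gives $O(\sqrt{K/\log N})$.

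**Concentrated Queries.** Let $K=1$, $\mu_1=\mu_2=0$ and $Y=Z-1/N$, where $Z$ is Bernoulli$(1/N)$. Take $q\gg1$. With probability bounded away from zero, only cluster 2 contains a point with $Z=1$, and then $\Delta\ge2q-1$. For large $N$ this requires the term $\rho\|u\|_*$.

**Small Clusters.** Let $Y$ be uniform on $\{-1,1\}^K$, and let the clusters have sizes $N$ and $2N$. Take $q=\mu_1=0$ and $\mu_2=(1,\dots,1)/(2\sqrt N)$. Fix $N$ and let $K\to\infty$.

The squared distances from $q$ to the two sample means, divided by $K$, converge in probability to $1/N$ and $3/(4N)$. Hence cluster 2 is selected, and $\Delta/K\to1/(4N)$. The right side of (1) is only $O(\sqrt K)$. Under random labels, these cluster sizes have a positive probability that does not depend on $K$. So with sample means, which the proof in [1] uses, (1) does not hold in general without a term such as $\rho^2K/N$.

## 5 Conclusions

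For queries from a subspace mixture, the error of nearest-center routing has two sources. One is the fluctuation of a minimum, of order $\rho^2\ell\sqrt{K/L}$, which no router with a small summary can avoid. The other is a bias of order $\rho^2L$, which quantile routing removes for bounded data.

Like [1], we assume correct clustering and a single probe. The lower bounds concern routing on the given partition, and they use overlapping components, as Corollary 1 shows they must. We have not optimized constants.

## Appendix A Proofs of Lemmas 1 and 2

We use two standard results from [12]. McDiarmid's inequality, which contains Hoeffding's, bounds each of $\Pr(S-\mathbb ES\ge x)$ and $\Pr(S-\mathbb ES\le-x)$ by $e^{-2x^2/V}$. For $g\ge0$, let $\operatorname{Ent}g=\mathbb E[g\log g]-\mathbb Eg\log\mathbb Eg$. Subadditivity of entropy states that $\operatorname{Ent}g\le\sum_k\mathbb E\operatorname{Ent}_kg$, where the subscript $k$ means that only the $k$-th variable is integrated.

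We also use

$$\mathbb Eg\cdot\log\frac1{\Pr(g>0)}\le\operatorname{Ent}g\le\mathbb E\Big[g\log\frac gz-g+z\Big]\qquad(z>0). \tag{4}$$

The left inequality is Jensen's inequality on $\{g>0\}$. The right one holds because its right side is minimized at $z=\mathbb Eg$.

*Proof of Lemma 1.* Put

$$\theta=\tfrac12\sqrt{a/V},\qquad h=\exp\big(\theta(t-M-S)_+/2\big),\qquad f=h-1.$$

We claim that, with $\sigma=\theta c_k$,

$$\operatorname{Ent}_k(f^2)\le\sigma^2\,\mathbb E_k\big[h^2\mathbf 1_{S<t}\big]. \tag{5}$$

Fix all variables but the $k$-th, and take suprema and infima over that variable. If $f$ vanishes identically, (5) is clear. Otherwise $S<t-M$ for some value of the variable, so $S<t$ for all its values. Moreover $\sup h\le e^{\sigma/2}\inf h$.

Suppose $\sigma\le1$. The function $\varphi(y)=y^2\log y^2-y^2+1$ has $\varphi(1)=\varphi'(1)=0$ and $\varphi''\le4$ on $(0,1]$. Hence $\varphi(y)\le2(1-y)^2$ on $[0,1]$. Taking $z=\sup f^2$ in (4) gives

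$$\operatorname{Ent}_k(f^2)\le2(\sup h-\inf h)^2\le2(e^{\sigma/2}-1)^2\inf h^2\le\sigma^2\inf h^2.$$

Suppose $\sigma>1$, and take $z=\inf h^2$. Since $f^2\le e^\sigma z$, the integrand in (4) is at most $(\sigma-1)f^2+z\le\sigma h^2\le\sigma^2h^2$. This proves (5).

Now $\Pr(f>0)\le e^{-a}$ and $h^2\le2f^2+2$. By (4), subadditivity and (5),

$$a\,\mathbb Ef^2\le\theta^2V\,\mathbb E\big[h^2\mathbf 1_{S<t}\big]\le\frac a2\big(\mathbb Ef^2+\Pr(S<t)\big).$$

Thus $\mathbb Ef^2\le\Pr(S<t)$, and so $\mathbb E[h^2\mathbf 1_{S<t}]\le4\Pr(S<t)$. On $\{S\le t-M-x\}$ we have $h^2\mathbf 1_{S<t}\ge e^{\theta x}$. Markov's inequality completes the proof. $\square$

*Proof of Lemma 2.* If $L<3\ell$, take $\tau^\pm=\mathbb ES\pm\sqrt{VL/2}$. Both tails are at most $e^{-L}\le e^{-\ell/N}$, and the width is $\sqrt{2VL}\le3\sqrt2\,\ell\sqrt{V/L}$.

If $L\ge3\ell$, put $a=\log(N/\ell)\ge L-2\ell\ge L/3$. Let $\tau^+$ be an $(\ell/N)$-quantile of $S$. Then $\Pr(S>\tau^+)\le1-\ell/N\le e^{-\ell/N}$ and $\Pr(S<\tau^+)\le e^{-a}$. Set $\tau^-=\tau^+-M-4\ell\sqrt{V/a}$. Lemma 1 and $\ell\ge3$ give

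$$\Pr(S<\tau^-)\le\frac{4\ell}Ne^{-2\ell}\le\frac{e^{-\ell}}N=e^{-L}.$$

The width is at most $M+4\sqrt3\,\ell\sqrt{V/L}$.

For the last statement, use a union bound below $\tau^-$ and independence above $\tau^+$. $\square$

## Appendix B Coarse quantization

*Proof of Theorem 1.* Condition on $q$ and $o$. Let $S(y)=\|u-y\|^2$ and $g_j=\|v_j\|^2-2\langle u,v_j\rangle$. For every $y$,

$$\|q-\mu_j-y\|^2=S(y)+g_j+2\langle v_j,y\rangle. \tag{6}$$

The variable $S(Y)$ has the same law in every cluster. Its differences are bounded by $c_k=4\rho\|u^{(k)}\|+\rho^2$, so

$$M=4\rho\|u\|_*+\rho^2,\qquad \sqrt V\le4\rho\|u\|+\rho^2\sqrt K. \tag{7}$$

Take $\tau^\pm$ from Lemma 2. Let $\bar Y_j$ be the average residual in cluster $j$, and put $\beta=2\rho\sqrt{2\Lambda}$. Consider the following four events.

1. *In every cluster, the minimum of $S(Y)$ lies in $[\tau^-,\tau^+]$.* This fails with probability at most $ne^{-L}+me^{-\ell}$.

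2. *Every residual $Y$ in every cluster $j$ satisfies $2|\langle v_j,Y\rangle|\le\beta\|v_j\|$.* If $K\le L$, this always holds because $\|Y\|\le\rho\sqrt K$. Otherwise Hoeffding's inequality bounds the failure probability by $2ne^{-L}$. On this event the same bound holds for $\bar Y_j$.

3. *For all $j$, $|\langle u,\bar Y_j\rangle|\le\rho\|u\|\sqrt{2\ell/N}$.* By Hoeffding's inequality, this fails with probability at most $2me^{-\ell}$.

4. *For all $j$, $\|\bar Y_j\|^2\le\rho^2(2K/N+\Lambda)$.* If $K\le L$, this always holds. Otherwise, note that the $K$ variables $\|\bar Y_j^{(k)}\|^2/\rho^2$ are independent, lie in $[0,1]$ and have means at most $1/N$. Since $e^y\le1+2y$ on $[0,1]$, we get $\mathbb E\exp(\|\bar Y_j\|^2/\rho^2)\le e^{2K/N}$. The failure probability is therefore at most $me^{-L}$.

All four events hold except with probability $7\delta/16$, and we assume them from now on. Put

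$$A=\tau^+-\tau^-+2\rho\|u\|\sqrt{2\ell/N}+\rho^2(2K/N+\Lambda).$$

Because $L=\ell+\log N\le\ell N$, we have $\sqrt{\ell/N}\le\ell/\sqrt L$. Together with (7), this gives $A\le CB$.

Let $D_j$ be the smallest squared distance from $q$ to cluster $j$, and let $G_j$ be the squared distance from $q$ to its center. Applying (6) to the residuals and to their average gives

$$|D_j-\tau^--g_j|\le A+\beta\|v_j\|,\qquad \big|G_j-\|u\|^2-g_j\big|\le A+\beta\|v_j\|. \tag{8}$$

For true means, $G_j=\|u\|^2+g_j$ exactly, and (8) holds with $A=\tau^+-\tau^-$.

Suppose $j$ minimizes either $D_j$ or $G_j$. We compare it with cluster $o$, for which $g_o=0$ and $v_o=0$. This gives

$$\|v_j\|^2-2\eta\|v_j\|\le g_j\le2A+\beta\|v_j\|.$$

Hence $\|v_j\|\le\zeta:=2\eta+\beta+\sqrt{2A}$, which proves the claim about the two clusters.

Finally, let $i$ minimize $G$ and let $j$ minimize $D$. From $G_i\le G_j$ and (8), we get $g_i-g_j\le2A+2\beta\zeta$. Using (8) again, and then $4\beta\sqrt{2A}\le4A+2\beta^2$,

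$$\Delta=D_i-D_j\le4A+4\beta\zeta\le8A+8\beta\eta+6\beta^2\le CB.\qquad\square$$

*Proof of Corollary 1.* Here $u=Y_0$, so $\|u\|_*\le\rho$ and $\eta\le\|u\|\le\rho\sqrt K$. Hoeffding's inequality gives $\eta\le\rho\sqrt{2\ell}$ except with probability $me^{-\ell}\le\delta/16$. In that case $\eta\le\rho\sqrt{2\Lambda}$ and $B\le CB_0$.

Let $J=\{j:\|v_j\|\le C\sqrt{B_0}\}$. By the preceding proof, except with probability $\delta/2$, we have $\Delta\le CB_0$ and both relevant clusters belong to $J$. On this event, deleting the clusters outside $J$ leaves $\Delta$ unchanged. If $J=\{o\}$, then $\Delta=0$.

Otherwise, note that $J$ depends on neither $Y_0$ nor the residuals of the data. We may therefore apply the same argument to the database formed by the clusters in $J$, at a further cost of $\delta/2$. $\square$

## Appendix C Quantile routing

*Proof of Theorem 2.* Condition on $q$ and fix a cluster $j$. Let

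$$S_j=\sum_k\xi_k,\qquad \xi_k=\|(q-\mu_j-Y)^{(k)}\|^2,$$

where $Y$ has the residual law of that cluster. The parameters $M_j,V_j$ of $S_j$ satisfy (7) with $u=q-\mu_j$. Take $\tau_j^\pm$ from Lemma 2. Except with probability $\delta/8$, every cluster has $D_j\in[\tau_j^-,\tau_j^+]$.

We now locate the score of a cluster with at least $T$ points. Let $F_k$ be the distribution function of $\xi_k$, and let $\hat F_k$ be that of the $k$-th list before rounding. Take independent uniform variables $U_k$ on $(0,1)$, and couple

$$S_j=\sum_kF_k^{-1}(U_k),\qquad \hat S_j=\sum_k\hat F_k^{-1}(U_k).$$

The errors $\varepsilon_k=|F_k^{-1}(U_k)-\hat F_k^{-1}(U_k)|$ lie in $[0,M_j]$. They are independent, because $\hat F_k$ depends only on the $k$-th components of the stored points. Both distributions are supported in one deterministic interval of length $M_j$, so

$$\mathbb E\varepsilon_k=\int\mathbb E|F_k(t)-\hat F_k(t)|\,dt\le\frac{M_j}{2\sqrt T}.$$

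By convexity,

$$\mathbb E\exp\Big(\frac{\gamma L\,\varepsilon_k}{2M_j}\Big)\le1+\frac{e^{\gamma L/2}}{2\sqrt T}\le1+\frac1K.$$

With $w_j=5M_j/\gamma$, it follows that $\Pr(|S_j-\hat S_j|>w_j)\le e^{1-5L/2}\le e^{-2L}$.

Write $\Pr'$ for probability conditional on the stored points. By Markov's inequality and a union bound, except with probability $me^{-L}\le\delta/16$, all these clusters satisfy $\Pr'(|S_j-\hat S_j|>w_j)\le e^{-L}$. The conditioning does not change the law of $S_j$. Hence

$$\Pr{}'(\hat S_j<\tau_j^--w_j)\le\frac{2e^{-\ell}}N<\frac1{2N}.$$

Concavity gives $1-e^{-\ell/N}\ge(1-e^{-\ell})/N$, so also

$$\Pr{}'(\hat S_j\le\tau_j^++w_j)\ge\frac{1-2e^{-\ell}}N>\frac1{2N}.$$

The $1/(2N)$-quantile of $\hat S_j$ therefore lies in $[\tau_j^--w_j,\tau_j^++w_j]$. Rounding moves it by at most $\hat M\le M_j$. Consequently the score differs from $D_j$ by at most

$$E_j=7\ell\sqrt{V_j/L}+7M_j/\gamma.$$

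This holds trivially for clusters with fewer than $T$ points.

If $i$ has the lowest score and $j$ contains $x_q^*$, then $\Delta\le E_i+E_j$. Every point $x$ of a cluster with mean $\mu$ satisfies $\|q-\mu\|\le\|q-x\|+\rho\sqrt K$ and $\|q-\mu\|_*\le\|q-x\|_*+\rho$. Substituting these bounds into (7) for $x=\hat x_q$ and $x=x_q^*$ proves the theorem. $\square$

## Appendix D Lower bounds

We use the normalization of Section 4, and take $C$ large and $c$ small. In particular, $n$, $\ell$ and $L$ may be assumed to exceed any given absolute constant.

**Lemma 3.** *Let $F$ be the distribution function of $\mathrm{Bin}(K,1/2)$, and let $\kappa=\sqrt{L/K}$. Suppose $L\ge4$ and $\kappa\le1/4$. If $h\le K$ is an integer with $F(h)\ge e^{-L}$, then $F(h)\le e^{C_1\kappa}F(h-1)$, where $C_1=2e^8$.*

*Proof.* Hoeffding's inequality gives $h\ge K/2-\sqrt{KL/2}$. With $w=\lfloor1/\kappa\rfloor$, we thus have $h-w\ge K(1/2-\kappa)$. For $h-w\le i<h$, the binomial probabilities $\pi_i$ satisfy

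$$\frac{\pi_{i+1}}{\pi_i}=\frac{K-i}{i+1}\le\frac{1+2\kappa}{1-2\kappa}\le e^{8\kappa}.$$

Hence $F(h-1)\ge we^{-8}\pi_h$, and $F(h)/F(h-1)\le1+e^8/w\le e^{C_1\kappa}$. $\square$

*Proof of Theorem 3(a).* Let all means be zero, and let $Y$ be uniform on $\{-1,1\}^K$. Squared distance is then four times Hamming distance. By conditioning on the router's randomness, we may assume that it is deterministic. Put

$$p=\frac{32\delta}n,\qquad \lambda=\min\Big(\log\frac m{64\delta},\ \frac12\log\frac n{512(s+2)}\Big).$$

For small $c$ we have $\lambda\ge1$ and $\lambda\ge\frac14\min\big(\ell,\log\frac n{s+2}\big)$. Also $p\ge e^{-L}$ and $pe^\lambda\le1/(2N)$.

Let $h_1$ and $h_2$ be the least integers with $F(h_1)\ge p$ and $F(h_2)\ge pe^\lambda$. Then $F(h_2)\ge e^\lambda F(h_1-1)$, so Lemma 3 gives $(h_2-h_1+1)C_1\kappa\ge\lambda$. For large $C$ we have $C_1\kappa\le1/2$, and therefore

$$h_2-h_1\ge\frac{\lambda}{2C_1\kappa}\ge1. \tag{9}$$

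Each value of the stored string defines a map $\psi$ from queries to clusters. Fix one such map. Call $q$ *bad* if cluster $\psi(q)$ has no point at Hamming distance less than $h_2$ from $q$, while another cluster has a point at distance at most $h_1$. Let $\Phi_\psi$ be the fraction of bad queries, viewed as a function of the database. Since the clusters are independent and $n-N\ge n/2$,

$$\mathbb E\Phi_\psi\ge(1-Npe^\lambda)(1-e^{-np/2})\ge\tfrac12(1-e^{-16\delta})\ge4\delta.$$

Replacing one data point affects only queries at distance less than $h_2$ from its old or new position. It therefore changes $\Phi_\psi$ by at most $2pe^\lambda$. McDiarmid's inequality gives

$$\Pr(\Phi_\psi<2\delta)\le\exp\Big(-\frac{n}{512e^{2\lambda}}\Big)\le e^{-s-2}.$$

There are at most $2^s$ maps. With probability at least $1-e^{-2}$, all of them have $\Phi_\psi\ge2\delta$, including the one that the router uses. So the query is bad with probability at least $2\delta(1-e^{-2})>\delta$. A bad query has $\Delta\ge4(h_2-h_1)$, and (9) completes the proof. $\square$

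*Proof of Theorem 3(b).* We first apply part (a). With true means we may take $s=0$. With sample means, the centers in that model are described by $s=mK\lceil\log_2(N+1)\rceil$ bits, and $N\ge\max(m,K^2)$ implies $n/(s+2)\ge N^{1/3}\ge n^{1/6}$. Since $\ell\le\log(16n^2)$, part (a) gives a lower bound of order $\ell\sqrt{K/L}$ in both cases.

Let $\epsilon\le1/2$ be an absolute constant, chosen below. If $\ell\ge\epsilon L$, the bound just obtained suffices. Assume therefore that $\ell<\epsilon L$, so that $\log N\ge L/2$ and $m\le N$. We construct a second model with $\Delta=\Omega(L)$. The result then follows by using whichever model gives the larger bound.

Let $p$ be the absolute constant defined by $2p^{1/4}=e^{-20}$. Put $\nu=p/4$ and $K'=\lfloor(\log N)/(4p)\rfloor$, which is at most $K$ for large $C$. We use only $K'$ coordinates. Let $Y=Z-p\mathbf 1$, where $Z$ has independent Bernoulli$(p)$ entries. Take

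$$\mu_1=\dots=\mu_{m-1}=0,\qquad \mu_m=\nu\mathbf 1.$$

With probability at least $1/2$, the query comes from a component other than $m$. Condition on this, and write $q=Z_0-p\mathbf 1$ and $w=|Z_0|$, where $|\cdot|$ counts ones. All $o(1)$ terms below are uniform as $N\to\infty$.

*The router avoids cluster $m$.* With probability $1-o(1)$ we have $|w-pK'|\le pK'/32$. Fix such a $Z_0$. Then $w\ge pK'/2\ge(\log N)/10$, and

$$\|q-\mu_m\|^2-\|q\|^2=\nu^2K'-2\nu(w-pK')\ge3p^2K'/64.$$

Except with probability $2mK'e^{-2\sqrt N}=o(1)$, every coordinate of every sample mean is within $N^{-1/4}$ of its expectation. Such errors change squared distances by $o(1)$. So neither version of the router selects cluster $m$.

*All clusters have similar Hamming minima.* Let $H_j$ be the smallest Hamming distance from $Z_0$ to a vector $Z$ of cluster $j$. For $j<m$ we have $D_j=H_j$. Apply Lemma 2 with $M=1$ and $V=K'\le L/(4p)$. Except with probability $\delta/8$, any two of the $H_j$ differ by at most $1+4\ell/\sqrt p$.

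*The shift favors cluster $m$.* Since $(1-p)^{K'}\ge e^{-2pK'}\ge N^{-1/2}$, cluster $m$ contains the vector $Z=0$ with probability $1-o(1)$. Moreover,

$$\Pr\big(\langle Z,Z_0\rangle\ge w/4\big)\le2^wp^{w/4}=e^{-20w}\le N^{-2}.$$

So with probability $1-o(1)$, every vector of cluster $m$ has $\langle Z,Z_0\rangle<w/4$. On these events, the vector $Z$ attaining $H_m$ satisfies $w+|Z|-2\langle Z,Z_0\rangle=H_m\le w$, and hence $|Z|\le w/2$. Therefore

$$D_m\le\|Z_0-Z-\nu\mathbf 1\|^2=H_m-2\nu(w-|Z|)+\nu^2K'\le H_m-p^2K'/16.$$

Combining the three steps, with overall probability at least $1/4>\delta$,

$$\Delta\ge\frac{p^2K'}{16}-1-\frac{4\epsilon L}{\sqrt p}.$$

Finally, $K'\ge L/(8p)-1$. Choosing $\epsilon$ sufficiently small in terms of $p$ makes the right side at least $cL$. $\square$
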